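\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bO}{\mathbf{O}}
\DeclareMathOperator{\Neu}{Neu}
\DeclareMathOperator{\spn}{span}

\title{Optimal Rates for Stochastic Second-Order Optimization\\ via von Neumann Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize an $\alpha$-strongly convex, $\beta$-smooth function using one exact gradient and $\tau$ unbiased, suitably scaled Hessian samples per iteration. For this problem Mutn\'y's von Neumann series method, ISSA, comes with a linear rate of at most $\alpha/(8\beta)$. We give a von Neumann series method with global rate of order $\min\{1,\sqrt{\alpha\tau}\}$. When $\alpha\tau$ is large, a second choice of parameters contracts by a factor $O(1/(\alpha\tau))$ per iteration. The bounds are dimension-free, require no Lipschitz Hessian, and use only a second moment of the samples. A matching lower bound shows that the minimax error after $k$ iterations is $(1+\Theta(\sqrt{\alpha\tau+\alpha/\beta}))^{-2k}$, up to a prefactor independent of $k$. It holds for quadratics and for all randomized algorithms, even those that store and reuse every sampled matrix. For quadratics we also determine how the optimal rate depends on the dimension, once the dimension exceeds a polynomial in $k$.
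\end{abstract}

\section{Introduction}

In large learning problems the Hessian is usually too expensive to form, while the Hessian of a single loss term is cheap to apply to a vector. The standard example is empirical risk minimization,
\begin{equation}
 x^*:=\arg\min_{x\in\R^d}F(x),\qquad F(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
We ask how much a method that evaluates $\nabla F$ exactly can gain from $\tau$ random samples of $\nabla^2F$ per iteration. Throughout, $F$ is $\alpha$-strongly convex and $\beta$-smooth, $\kappa:=\beta/\alpha$, and the samples are scaled to unit size (Assumption~\ref{ass:samp}). A method has \emph{rate} $\mu$ if its expected error after $k$ iterations is $O((1-\mu)^k)$.

Samples can be turned into an approximate Newton step by a classical identity.

\begin{remark}
If $0\prec\eta\bH\preceq\bI$, then $\bH^{-1}=\eta\sum_{j\ge0}(\bI-\eta\bH)^j$.
\end{remark}

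\subsection{ISSA algorithm and later work}

LiSSA \cite{lissa} substitutes independent samples for $\bH$ in this series and converges linearly from a warm start. Mutn\'y \cite{mutny} proposed the variant ISSA. His main theorem needs no warm start and no Lipschitz Hessian, and it does not depend on $d$. Its rate, however, is at most $1/(8\kappa)$ however many samples are drawn. Nesterov's method \cite{nesterov} has rate $1/\sqrt\kappa$ without any samples, and we know of no better earlier guarantee in this oracle model under these assumptions.

Most later work assumes more. Hessian averaging \cite{na} and its extragradient version \cite{snpe} have global rates of order $\kappa^{-2}$ and $\kappa^{-1}$, followed by a superlinear phase. They require a Lipschitz Hessian and sub-exponential noise in operator norm, and their bounds contain $\log d$. The optimal inexact Newton method of \cite{aine} also requires a Lipschitz Hessian and an error bound in operator norm. The method of \cite{ssn} is dimension-free, needs no Lipschitz Hessian and tolerates noisy gradients. Its global rate is at most of order $1/\kappa$ and does not improve with the number of Hessian samples. For least squares, preconditioning with $N$ stored samples gives condition number $O(1+\log(d)/(\alpha N))$ \cite{spag}.

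A rate of order $\sqrt{\alpha\tau}$ per full gradient is familiar from accelerated variance reduction \cite{catalyst,katyusha}. Those methods use a different oracle: the gradient of one and the same smooth convex component at two points. A Hessian sample supplies this gradient difference when the component is quadratic, but not in general. Finally, the finite-sum lower bounds of \cite{as} count component evaluations and restrict the class of algorithms, so they do not apply when an exact gradient costs one query.

\subsection{Contributions}

Theorem~\ref{thm:lin} raises the rate in \cite[Theorem 1]{mutny} to $\min\{1,\sqrt{\alpha\tau}\}/144$, using a modified algorithm that needs only Hessian-vector products and $O(d)$ memory. For $1/\beta\le\tau\le1/\alpha$ this exceeds Nesterov's rate by a factor of order $\sqrt{\beta\tau}$. Theorem~\ref{thm:super} gives the contraction factor $8/(2+\alpha\tau)$ from every point. With the sample budget of ISSA, it yields global superlinear convergence.

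Theorem~\ref{thm:lower} shows that both bounds have the optimal order, even for algorithms that see the samples as full matrices and reuse them freely. This determines the minimax rate for every $\tau$ (Corollary~\ref{cor}). Theorem~\ref{thm:dim} identifies the dimensions in which storing the samples of a constant Hessian does help, and by how much.

\section{Algorithm}

\begin{assumption}[Hessian]\label{ass:hess}
$F:\R^d\to\R$ is twice continuously differentiable.
\end{assumption}

\begin{assumption}[Hessian Samples]\label{ass:samp}
A query at $x$ returns a random matrix $\bX(x)$, generated with fresh randomness, such that
\[
 \E[\bX(x)]=\nabla^2F(x),\qquad \E[\bX(x)^\top\bX(x)]\preceq\nabla^2F(x).
\]
\end{assumption}

The second condition follows from the first when $0\preceq\bX\preceq\bI$. The statement in \cite{mutny} lists only unbiasedness, but the proof of Lemma 3 there uses $(\bI-\bX)^2\preceq\bI-\bX$, which is equivalent to $0\preceq\bX\preceq\bI$. Some such condition is needed: for $F(x)=\alpha x^2/2$ and $\bX=\alpha\pm M$ with a random sign, the expected value after one ISSA step tends to infinity with $M$. Our samples may be unbounded, indefinite or non-symmetric.

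\begin{definition}[Update]\label{def:update}
Given $x,u\in\R^d$ and steps $\eta_0,\dots,\eta_{\tau-1}\in(0,1]$, set $y_0=x$ and $u_0=u$. For $j=0,\dots,\tau-1$, draw $\theta_j$ uniformly from $[0,1]$ and let
\[
 \bX_j=\bX(y_j-\theta_j\eta_ju_j),\qquad y_{j+1}=y_j-\eta_ju_j,\qquad u_{j+1}=(\bI-\eta_j\bX_j)u_j .
\]
The result is $\Neu(x,u):=y_\tau$.
\end{definition}

Thus $\Neu(x,u)=x-\bR u$, where
\[
 \bR=\sum_{j=0}^{\tau-1}\eta_j(\bI-\eta_{j-1}\bX_{j-1})\cdots(\bI-\eta_0\bX_0)
\]
is a sampled von Neumann series. Algorithm~\ref{alg} differs from ISSA in two main ways. Each factor is sampled on the path traced by the partial sums, which allows long steps without any control on the variation of the Hessian. Also, the series is applied to the gradient plus a momentum vector, so that the samples damp the momentum in directions of high curvature.

\begin{algorithm}
\caption{Von Neumann series with momentum}\label{alg}
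\begin{algorithmic}[1]
\Require $x^0\in\R^d$, $\tau\ge1$, steps $\eta_0,\dots,\eta_{\tau-1}$, friction $\gamma\in(0,1]$
\State $m^0=0$
\For{$k=0,1,2,\dots$}
\State $x^{k+1}=\Neu\big(x^k,\ \nabla F(x^k)+m^k\big)$
\State $m^{k+1}=(1-\gamma)\big(m^k+\frac1{16}\nabla F(x^{k+1})\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

Computing $x^k$ takes $k$ gradients and $k\tau$ Hessian-vector products. As an example, let $f_i(x)=\phi_i(z_i^\top x)+\frac\alpha2\norm x^2$ with $0\le\phi_i''\norm{z_i}^2\le1-\alpha$. Then $\nabla^2f_i(x)$ with a uniform index $i$ satisfies Assumption~\ref{ass:samp}, and each product costs $O(d)$ operations.

Several ingredients are borrowed. The recursion for $u_j$ is a Hessian-vector form of SARAH \cite{sarah}, and Lemma~\ref{lem:basic} adapts the basic estimates of that paper. Estimating gradient differences by Hessian samples along a segment appears in \cite{sfw,hvp}. The effect on the momentum is a form of Hessian-driven damping \cite{damping}. The new steps in the upper bound are Lemma~\ref{lem:step} and the potential function built on it.

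\section{Convergence Analysis}

All proofs are in the Appendix.

\subsection{Assumptions}

\begin{assumption}[Smoothness, Strong Convexity]\label{ass:smooth}
There are known constants $0<\alpha\le\beta\le1$ with $\alpha\bI\preceq\nabla^2F(x)\preceq\beta\bI$ for all $x$.
\end{assumption}

Write $\Delta(x):=F(x)-F(x^*)$. We use the standard consequences
\begin{equation}\label{eq:std}
 \tfrac\alpha2\norm{x-x^*}^2\le\Delta(x)\le\ip{\nabla F(x)}{x-x^*},\qquad
 2\alpha\Delta(x)\le\norm{\nabla F(x)}^2\le2\beta\Delta(x).
\end{equation}

\subsection{Basic Properties}

Fix $x,m\in\R^d$, let $g=\nabla F(x)$, and run the update with $u_0=g+m$. Let $x^+=y_\tau$ and $g^+=\nabla F(x^+)$. Define
\[
 \bH_j:=\int_0^1\nabla^2F(y_j-\theta\eta_ju_j)\,d\theta,\qquad \delta_j:=u_j-m-\nabla F(y_j),
\]
and put $q_j:=\E\norm{u_j}^2$ and $s_j:=\E\ip{u_j}{\bH_ju_j}$. Note that $s_j\ge\alpha q_j$.

\begin{lemma}\label{lem:basic}
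Under Assumptions \ref{ass:hess}--\ref{ass:smooth},
\begin{gather}
 q_{j+1}\le q_j-\eta_j(2-\eta_j)s_j,\label{eq:decay}\\
 \E\delta_j=0,\qquad \E\norm{\delta_j}^2\le\sum_{i<j}\eta_i^2s_i,\label{eq:noise}\\
 \E F(y_{j+1})\le\E F(y_j)-\eta_j\E\ip{\nabla F(y_j)}{u_j}+\eta_j^2s_j.\label{eq:descent}
\end{gather}
\end{lemma}

The same quantities $s_j$ bound the noise and measure the decay of $u_j$. As a result, the noise created by the momentum can be paid for in full. The next inequality contains no error term in $\norm m^2$, which is what permits acceleration.

\begin{lemma}\label{lem:step}
Suppose also that $\tau\ge4$ and that all $\eta_j=1/4$. With $T:=\tau/4$,
\begin{equation}\label{eq:step}
 \E\Big[\frac{\Delta(x^+)}T+2\ip m{g^+}+\frac23\norm{g^+}^2\Big]\le\frac{\Delta(x)}T+\ip mg+\frac12\norm g^2 .
\end{equation}
Moreover, $\E\norm{x^+-x}\le T\norm{g+m}$.
\end{lemma}

\subsection{Linear Convergence}

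\begin{theorem}\label{thm:lin}
Suppose Assumptions \ref{ass:hess}--\ref{ass:smooth} hold and $\tau\ge4$. Run Algorithm~\ref{alg} with $\eta_j=1/4$ and $\gamma=\min\{1,\sqrt{\alpha\tau}\}/9$. For every $x^0$ and $k$,
\[
 \E\Delta(x^k)\le\Big(2+\frac{\beta\tau}2\Big)(1-\mu)^k\Delta(x^0),\qquad
 \mu:=\frac{\min\{1,\sqrt{\alpha\tau}\}}{144}.
\]
\end{theorem}

The constants were chosen to keep the proof short. The rate increases with $\tau$ and becomes an absolute constant at $\tau\approx1/\alpha$.

\subsection{Superlinear Convergence}

For larger $\tau$ we switch the momentum off and let the steps increase along the series.

\begin{theorem}\label{thm:super}
Suppose Assumptions \ref{ass:hess}--\ref{ass:smooth} hold. Run Algorithm~\ref{alg} with $\gamma=1$ and $\eta_j=2/(2+\alpha(\tau-j))$. For every $x^k$,
\[
 \E\big[\norm{\nabla F(x^{k+1})}^2\,\big|\,x^k\big]\le\frac8{2+\alpha\tau}\norm{\nabla F(x^k)}^2 .
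\]
\end{theorem}

When the Hessian is not constant, ISSA evaluates $k\tau$ samples in its $k$th iteration. With the same number of evaluations, Theorem~\ref{thm:super} gives
\[
 \E\norm{\nabla F(x^k)}^2\le\frac1{k!}\Big(\frac8{\alpha\tau}\Big)^k\norm{\nabla F(x^0)}^2
\]
from every starting point. No modulus of continuity of the Hessian enters this bound.

\subsection{Optimality}

A \emph{$(k,\tau)$-algorithm}, for integers $k,\tau\ge1$, is any randomized procedure that makes $k$ queries for $(F,\nabla F)$ and $k\tau$ queries for Hessian samples, and then outputs a point $\hat x$. The queries may be adaptive and in any order. Samples are returned as full matrices, and computation and memory are unlimited. Put
\[
 \omega:=\sqrt{\alpha\tau+\alpha/\beta}.
\]

\begin{theorem}\label{thm:lower}
Let $0<2\alpha\le\beta\le1$ and $d\ge17(k+1)^3e^k$. For every $(k,\tau)$-algorithm there are a quadratic $F$ on $\R^d$ and a sample distribution independent of $x$, satisfying Assumptions \ref{ass:hess}--\ref{ass:smooth}, such that with $x^0=0$,
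\[
 \frac{\E\Delta(\hat x)}{\Delta(x^0)}\ge\frac1{16}\cdot
 \begin{cases} e^{-4\pi k\omega}&\text{if }\alpha\tau\le1,\\ (180\sqrt{\alpha\tau})^{-2k}&\text{if }\alpha\tau>1.\end{cases}
\]
In the first case the samples also satisfy $\alpha\bI\preceq\bX\preceq\bI$.
\end{theorem}

In the hard instance, the samples all look the same on a subspace where the true Hessian has many different eigenvalues. Only gradients can explore this subspace. Large eigenvalues are exponentially unlikely to stay hidden in it, but we place them so that they matter correspondingly little for polynomial approximation at the origin.

Let $\mathcal E(k,\tau)$ be the infimum over $(k,\tau)$-algorithms of the worst-case ratio $\E\Delta(\hat x)/\Delta(x^0)$. The worst case is over all dimensions and all instances satisfying Assumptions \ref{ass:hess}--\ref{ass:smooth}. From now on $c,C>0$ denote absolute constants.

\begin{corollary}\label{cor}
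For $0<2\alpha\le\beta\le1$ and all $k,\tau\ge1$,
\[
 \tfrac1{16}(1+C\omega)^{-2k}\le\mathcal E(k,\tau)\le C\kappa\,(1+c\omega)^{-2k}.
\]
Hence, for $\varepsilon\le1/(16\kappa)$, the optimal number of iterations to reach relative error $\varepsilon$ is
\[
 \Theta\Big(1+\frac{\log(1/\varepsilon)}{\log(1+\omega)}\Big).
\]
\end{corollary}

\section{Further Considerations}

\subsection{Constant Hessians and reuse of samples}

For a constant Hessian, the ``practical'' version of ISSA keeps its matrix estimate from one iteration to the next. By Theorem~\ref{thm:lower}, no such reuse improves the order of the dimension-free rate. That theorem takes $d$ exponential in $k$, so we now treat smaller dimensions. Define $\mathcal E_d(k,\tau)$ like $\mathcal E(k,\tau)$, but only over quadratics on $\R^d$ whose samples satisfy $0\preceq\bX\preceq\bI$ and have a law independent of $x$.

\begin{theorem}\label{thm:dim}
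Let $0<2\alpha\le\beta\le1$, $\alpha\tau\le1$ and $d\ge289(k+1)^6$. Then
\[
 \tfrac1{16}e^{-Ckr}\le\mathcal E_d(k,\tau)\le C\kappa\,e^{-ckr},\qquad
 r:=\omega+\min\Big\{\sqrt{\frac{\alpha\tau k}{\log d}},\ (\alpha\tau)^{1/3}\Big\}.
\]
\end{theorem}

For $k\le\log d$, the optimal exponent has the same order as that of a matrix-free method. For larger $k$, stored samples contribute a rate that grows like $\sqrt{k/\log d}$ until it reaches $(\alpha\tau)^{1/3}$. At that point the expected error is dominated by rare, uninformative sets of samples.

The upper bound for the second term of $r$ is the known statistical preconditioning argument \cite{disco,spag}, with the failure probability balanced against the error. The new part is the lower bound. It shows that, for samples of unrestricted rank, no algorithm avoids the $\log d$ that comes from matrix concentration.

\section{Conclusion}

A von Neumann series sampled along its own path and combined with momentum attains the optimal dimension-free rate, up to constants, for every $\tau\ge4/\beta$. For smaller $\tau$, Nesterov's method is already optimal. The results are theoretical, and we have run no experiments. We leave open the sharp constants, the removal of the prefactor $\kappa$, and the optimal rate for non-quadratic functions in moderate dimension.

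\section*{Appendix}

\subsection*{Upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $\E_j$ denote expectation conditional on everything drawn before $\theta_j$. Averaging Assumption~\ref{ass:samp} over $\theta_j$ gives
\[
 \E_j[\bX_ju_j]=\bH_ju_j,\qquad \E_j\norm{\bX_ju_j}^2\le\ip{u_j}{\bH_ju_j}.
\]
Expanding $\norm{u_j-\eta_j\bX_ju_j}^2$ proves \eqref{eq:decay}. In particular, all second moments below are finite.

By the fundamental theorem of calculus, $\nabla F(y_{j+1})=\nabla F(y_j)-\eta_j\bH_ju_j$. Hence $\delta_0=0$ and $\delta_{j+1}-\delta_j=-\eta_j(\bX_j-\bH_j)u_j$. These are martingale differences with second moments at most $\eta_j^2s_j$, which proves \eqref{eq:noise}.

Finally, convexity gives $F(y_{j+1})\le F(y_j)-\eta_j\ip{\nabla F(y_{j+1})}{u_j}$. Substituting the formula for $\nabla F(y_{j+1})$ proves \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
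Let $V:=\frac1{16}\sum_{j<\tau}s_j$. By \eqref{eq:decay} and \eqref{eq:noise}, the sequence $q_j$ is non-increasing and
\begin{equation}\label{eq:V}
 q_\tau+7V\le\norm{g+m}^2,\qquad \E\norm{\delta_j}^2\le V\quad(j\le\tau).
\end{equation}
The bound on $\E\norm{x^+-x}$ follows from $x^+-x=-\frac14\sum_{j<\tau}u_j$ and $q_j\le q_0$.

Since $u_j-\nabla F(y_j)=m+\delta_j$, we have $2\ip{\nabla F(y_j)}{u_j}\ge\norm{u_j}^2-\norm{m+\delta_j}^2$. The vector $m$ is fixed and $\E\delta_j=0$, so
\[
 2\,\E\ip{\nabla F(y_j)}{u_j}\ge q_\tau-\norm m^2-V .
\]
Sum \eqref{eq:descent} over $j$, divide by $T$, and use $V/T\le V$:
\[
 \frac{\E\Delta(x^+)}T+\frac{q_\tau}2\le\frac{\Delta(x)}T+\frac12\norm m^2+\frac32V .
\]
Adding half of the first inequality in \eqref{eq:V} gives
\begin{equation}\label{eq:almost}
 \frac{\E\Delta(x^+)}T+q_\tau+2V\le\frac{\Delta(x)}T+\norm m^2+\ip mg+\frac12\norm g^2 .
\end{equation}
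Now $u_\tau=m+g^+ +\delta_\tau$ and $\E\ip m{\delta_\tau}=0$. Therefore
\[
 q_\tau+2V\ge\norm m^2+2\,\E\ip m{g^+}+\E\big[\norm{g^+ +\delta_\tau}^2+2\norm{\delta_\tau}^2\big].
\]
The expression in brackets equals $\frac23\norm{g^+}^2+3\norm{\delta_\tau+g^+/3}^2$. Insert this in \eqref{eq:almost} and cancel $\norm m^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Condition on $(x,m)=(x^k,m^k)$, and mark the quantities of the next iteration with $+$. Let $T=\tau/4$ and
\begin{gather*}
 f:=\frac{\Delta(x)}T,\qquad Z:=\frac{\ip m{x^*-x}}T,\\
 Q=Q(m,g):=8\norm m^2+\ip mg+\tfrac12\norm g^2=\tfrac{15}2\norm m^2+\tfrac12\norm{g+m}^2 .
\end{gather*}
We have $\gamma\le1/9$, $\gamma^2\le\alpha\tau/81$ and $\mu=\gamma/16$.

\emph{Step 1: the energy.} Put $\tilde m=m+g^+/16$, so that $m^+=(1-\gamma)\tilde m$. Expanding,
\[
 Q(\tilde m,g^+)=8\norm m^2+2\ip m{g^+}+\tfrac{19}{32}\norm{g^+}^2 .
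\]
Since $\frac{19}{32}+\frac1{16}\le\frac23$, adding $8\norm m^2$ to \eqref{eq:step} gives
\[
 \E\big[f^+ +Q(\tilde m,g^+)+\tfrac1{16}\norm{g^+}^2\big]\le f+Q .
\]
The function $Q(\cdot,g^+)$ is convex and $\gamma/2\le(1-\gamma)/16$. Hence
\[
 Q^+\le(1-\gamma)Q(\tilde m,g^+)+\tfrac\gamma2\norm{g^+}^2\le(1-\gamma)\big(Q(\tilde m,g^+)+\tfrac1{16}\norm{g^+}^2\big).
\]
Together these give
\begin{equation}\label{eq:energy}
 \E[(1-\gamma)f^+ +Q^+]\le(1-\gamma)(f+Q).
\end{equation}

\emph{Step 2: the cross term.} By definition,
\[
 Z^+=(1-\gamma)\Big(Z+\frac{\ip m{x-x^+}}T-\frac{\ip{g^+}{x^+-x^*}}{16T}\Big).
\]
By Lemma~\ref{lem:step} and the AM--GM inequality, the middle term has expectation at most $\norm m\norm{g+m}\le Q/\sqrt{15}$. Applying \eqref{eq:std} to the last term,
\begin{equation}\label{eq:cross}
 \E\Big[Z^+ +\frac{1-\gamma}{16}f^+\Big]\le(1-\gamma)\Big(Z+\frac Q{\sqrt{15}}\Big).
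\end{equation}
Also $\norm m^2\le2Q/15$ and $\norm{x-x^*}^2\le2Tf/\alpha$, so $Z^2\le16fQ/(15\alpha\tau)$. Thus $(2\gamma Z)^2\le\frac{64}{1215}fQ$, and
\begin{equation}\label{eq:Z}
 2\gamma|Z|\le\tfrac14\sqrt{fQ}.
\end{equation}

\emph{Step 3: contraction.} Define the potential
\[
 \Psi:=(1-\gamma)(1+2\mu)f+Q+2\gamma Z .
\]
Adding $2\gamma$ times \eqref{eq:cross} to \eqref{eq:energy} yields
\[
 \E\Psi^+\le(1-\gamma)\big(f+(1+2\gamma/\sqrt{15})Q+2\gamma Z\big).
\]
Consequently,
\begin{align*}
 (1-\mu)\Psi-\E\Psi^+
 &\ge(1-\gamma)\mu(1-2\mu)f+\gamma\Big(1-\frac1{16}-\frac2{\sqrt{15}}\Big)Q+2\gamma(\gamma-\mu)Z\\
 &\ge\gamma\Big(\frac f{20}+\frac{2Q}5-\frac14\sqrt{fQ}\Big)\ \ge\ 0 .
\end{align*}
The second line uses $\frac89\cdot\frac{71}{72}\cdot\frac1{16}>\frac1{20}$, inequality \eqref{eq:Z}, and $2\sqrt{1/50}>1/4$. So $\E\Psi^k\le(1-\mu)^k\Psi^0$.

By \eqref{eq:Z}, $\Psi\ge\frac89f+Q-\frac14\sqrt{fQ}\ge(\frac89-\frac1{64})f\ge f/2$. Since $m^0=0$, \eqref{eq:std} gives $\Psi^0\le f^0+\frac12\norm{\nabla F(x^0)}^2\le(1+\beta T)f^0$. The theorem follows.
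\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Here $m=0$. Put $t_j=\tau-j+2/\alpha$, so that $\eta_j=2/(\alpha t_j)$. Extend this formula to $j=\tau$, which gives $\eta_\tau=1$. By \eqref{eq:decay}, $\eta_js_j\le q_j-q_{j+1}$. Since $s_j\ge\alpha q_j$,
\[
 q_{j+1}\le(1-2/t_j)q_j\le(t_{j+1}/t_j)^2q_j,\qquad\text{so}\qquad q_j\le(t_j/t_0)^2q_0 .
\]
Use \eqref{eq:noise}, summation by parts, and $0\le\eta_j-\eta_{j-1}\le2/(\alpha t_j^2)$:
\begin{align*}
 q_\tau+\E\norm{\delta_\tau}^2
 &\le q_\tau+\sum_{j<\tau}\eta_j(q_j-q_{j+1})
 =\eta_0q_0+\sum_{j=1}^\tau(\eta_j-\eta_{j-1})q_j\\
 &\le\Big(\frac2{\alpha t_0}+\frac{2\tau}{\alpha t_0^2}\Big)q_0\le\frac{4q_0}{2+\alpha\tau}.
\end{align*}
Finally, $\norm{g^+}^2=\norm{u_\tau-\delta_\tau}^2\le2\norm{u_\tau}^2+2\norm{\delta_\tau}^2$.
\end{proof}

\subsection*{The hard instances}

Let $N=k\tau$. Given parameters $B>0$ and $p\in(0,\frac12]$, define
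\[
 p_i:=\frac{p\,i^2}{k^2},\qquad h_i:=\alpha+Bp_i\quad(0\le i\le k),\qquad a:=k\sqrt{\frac\alpha{Bp}} .
\]
Let $\ell_0,\dots,\ell_k$ be the Lagrange basis polynomials for the nodes $h_i$, and put
\[
 \Lambda:=\sum_{i=0}^k|\ell_i(0)|e^{i^2/(2k)},\qquad \nu_i:=\frac{|\ell_i(0)|e^{i^2/(2k)}}\Lambda .
\]

\begin{lemma}\label{lem:poly}
Every polynomial $P$ of degree at most $k$ with $P(0)=1$ satisfies
\[
 \sum_{i=0}^k\nu_ie^{-i^2/k}P(h_i)^2\ge\Lambda^{-2}.
\]
Moreover $\Lambda\le e^{\pi a}$, and $\Lambda\le(6e^2a^2/k^2)^k$ if $a\ge k$.
\end{lemma}

\begin{proof}
By interpolation, $1=\sum_i\ell_i(0)P(h_i)\le\Lambda\sum_i\nu_ie^{-i^2/(2k)}|P(h_i)|$. Since $\sum_i\nu_i=1$, the Cauchy--Schwarz inequality gives the first claim.

The nodes are proportional to $a^2+i^2$. Let $\Pi=\prod_{j=1}^k(1+a^2/j^2)$, so that $\ell_0(0)=\Pi$. For $i\ge1$ we have $\prod_{0\le j\le k,\,j\ne i}|j^2-i^2|=(k-i)!\,(k+i)!/2$. Hence
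\[
 |\ell_i(0)|=\frac{2\Pi a^2}{a^2+i^2}\cdot\frac{(k!)^2}{(k-i)!\,(k+i)!}.
\]
The last fraction equals $\prod_{j=1}^i(1-\frac i{k+j})\le e^{-i^2/(2k)}$. By the product formula for $\sinh$ and the partial fraction expansion of $\coth$,
\[
 \Lambda\le\Pi\Big(1+2\sum_{i=1}^k\frac{a^2}{a^2+i^2}\Big)\le\frac{\sinh\pi a}{\pi a}\cdot\pi a\coth\pi a=\cosh\pi a\le e^{\pi a}.
\]
If $a\ge k$, then $\Pi\le(2a^2)^k/(k!)^2\le(2e^2a^2/k^2)^k$, and the factor in parentheses is at most $2k+1\le3^k$.
\end{proof}

Let $M$ be a positive integer with $(k+1)M\le d$. Choose disjoint blocks of $M$ coordinates, numbered $0,\dots,k$. Define a diagonal matrix $\bD$ and a vector $b$ by
\[
 \bD_{jj}=h_i,\qquad b_j=\sqrt{h_i\nu_i/M}\qquad\text{for $j$ in block $i$}.
\]
Let $\xi\in\{0,1\}^d$ be random with $\E\xi_j=p_i$ for $j$ in block $i$. Its joint law is specified in Lemma~\ref{lem:risk}. On any remaining coordinates set $\bD_{jj}=\alpha$ and $b_j=\xi_j=0$. For an orthogonal matrix $\bO$, the instance is
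\begin{equation}\label{eq:instance}
 F(x)=\tfrac12\ip x{\bO\bD\bO^\top x}-\ip{\bO b}x,\qquad \bX=\alpha\bI+B\,\bO\operatorname{diag}(\xi)\bO^\top .
\end{equation}
Then $\E\bX=\nabla^2F$, and
\begin{equation}\label{eq:gap}
 2\Delta(x)=\norm{\bD^{-1/2}(\bD\bO^\top x-b)}^2,\qquad 2\Delta(0)=\sum_i\nu_i=1 .
\end{equation}
If $B=\frac12$, $p\le\beta/2$ and $2\alpha\le\beta\le1$, then $\alpha\bI\preceq\bX\preceq\bI$ and $h_k\le\beta$. In that case Assumptions \ref{ass:hess}--\ref{ass:smooth} hold.

We draw $\bO$ from Haar measure, independently of the $N$ independent copies of $\xi$ that generate the samples. The algorithm receives all $N$ samples at the start, which can only help it. Call a coordinate \emph{marked} if it equals $1$ in at least one copy of $\xi$. Let $L_0$ be the span of the marked coordinate vectors.

The next lemma is a reduction to block Krylov methods in the manner of \cite{chewi,dem,shamir}. We prove it because the samples reveal part of $\bO$.

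\begin{lemma}\label{lem:krylov}
Condition on the copies of $\xi$ and on the algorithm's random seed. On an extension of the probability space there are independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{k+1}\in\R^d$ such that, almost surely,
\[
 \bD\bO^\top\hat x-b\ \in\ -P(\bD)b+L_0+\spn\{\bD^j\zeta_s:j\ge0,\ s\le k+1\}
\]
for some random polynomial $P$ of degree at most $k$ with $P(0)=1$.
\end{lemma}

\begin{proof}
Treat $\hat x$ as query number $k+1$. We construct the $\zeta_t$ in order, and set
\[
 L_t:=L_0+\spn\{\bD^jb:0\le j<t\}+\spn\{\bD^j\zeta_s:j\ge0,\ s\le t\}.
\]
Since $\bD L_0\subseteq L_0$, we have $\bD(L_t+\R\zeta_{t+1})\subseteq L_{t+1}$. Let $\mathcal F_t$ be generated by $\zeta_1,\dots,\zeta_t$ and the restriction of $\bO$ to $L_t$. We maintain two properties:
\begin{enumerate}
\item[(i)] The samples and the first $t$ queries and answers are $\mathcal F_t$-measurable.
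\item[(ii)] Given $\mathcal F_t$, the matrix $\bO$ is uniform among the orthogonal matrices with the given restriction to $L_t$.
\end{enumerate}
Both hold for $t=0$, since by \eqref{eq:instance} the samples depend on $\bO$ only through its restriction to $L_0$.

By (i), the next query $x$ is $\mathcal F_t$-measurable. Let $w$ be its component orthogonal to $\bO L_t$. If $w=0$, draw $\zeta_{t+1}$ independently of everything else. Otherwise, by (ii), $v=\bO^\top w/\norm w$ is conditionally uniform on the unit sphere of $L_t^\perp$. Set $\zeta_{t+1}=\chi v+\zeta'$, where $\chi$ is a fresh chi variable with $\dim L_t^\perp$ degrees of freedom and $\zeta'$ is a fresh standard Gaussian vector in $L_t$. In both cases $\zeta_{t+1}$ is standard Gaussian and independent of $\mathcal F_t$, and
\begin{equation}\label{eq:inL}
 \bO^\top x\in L_t+\R\zeta_{t+1}.
\end{equation}
Conditioning on $\zeta_{t+1}$ imposes on $\bO$ only the constraint $\bO v=w/\norm w$, or no constraint if $w=0$. The space $L_{t+1}$ is then determined and contains $v$. Revealing $\bO$ on the rest of $L_{t+1}$ therefore gives (ii) for $t+1$.

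The vector $\bO^\top x$ is $\mathcal F_{t+1}$-measurable, and $\bD\bO^\top x-b\in L_{t+1}$. So $F(x)$ and $\nabla F(x)=\bO(\bD\bO^\top x-b)$ are $\mathcal F_{t+1}$-measurable, which gives (i). The lemma follows from \eqref{eq:inL} with $t=k$.
\end{proof}

\begin{lemma}\label{lem:risk}
For every $(k,\tau)$-algorithm, in each case below there is a fixed $\bO$ for which the stated bound holds.
\begin{enumerate}
\item[(a)] Suppose the coordinates of $\xi$ are independent, $2Np\le k$, and $M=\lceil16(k+1)^2e^{2Np}\rceil$. Then $\E\Delta(\hat x)/\Delta(0)\ge1/(16\Lambda^2)$.
\item[(b)] Suppose $\xi_j=\mathbf 1\{U<p_i\}$ on block $i$, for a single uniform $U\in[0,1]$, and $M=4(k+1)^2$. Then $\E\Delta(\hat x)/\Delta(0)\ge e^{-2Np}/(8\Lambda^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J_i$ be the set of unmarked coordinates in block $i$. Let $G$ be the event that
\[
 |J_i|\ge\max\{4(k+1)^2,\ \tfrac12Me^{-i^2/k}\}\qquad\text{for all }i .
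\]
Condition on the seed and on copies of $\xi$ for which $G$ holds, and apply Lemma~\ref{lem:krylov}.

Let $b^{(i)}$ be the restriction of $b$ to $J_i$, and let $W_i\subseteq\R^{J_i}$ be spanned by the restrictions of $\zeta_1,\dots,\zeta_{k+1}$. On $J_i$, vectors in $L_0$ vanish and $\bD$ acts as the scalar $h_i$. So the restriction of $\bD\bO^\top\hat x-b$ to $J_i$ lies in $-P(h_i)b^{(i)}+W_i$.

The space $W_i$ is a uniformly random subspace of dimension $k+1$. The projection of $b^{(i)}$ onto it therefore has expected squared norm
\[
 \frac{k+1}{|J_i|}\norm{b^{(i)}}^2\le\frac{\norm{b^{(i)}}^2}{4(k+1)} .
\]
By Markov's inequality and a union bound, with probability at least $\frac12$ we have $\operatorname{dist}(b^{(i)},W_i)^2\ge\frac12\norm{b^{(i)}}^2$ for all $i$. In that case \eqref{eq:gap} and Lemma~\ref{lem:poly} give
\[
 \frac{\Delta(\hat x)}{\Delta(0)}\ge\sum_i\frac{P(h_i)^2\norm{b^{(i)}}^2}{2h_i}
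 =\sum_i\frac{\nu_i|J_i|}{2M}P(h_i)^2\ge\frac14\sum_i\nu_ie^{-i^2/k}P(h_i)^2\ge\frac1{4\Lambda^2}.
\]
The expected ratio, averaged over $\bO$, is thus at least $\Pr(G)/(8\Lambda^2)$. The same bound then holds for some fixed $\bO$.

It remains to bound $\Pr(G)$. We use $1-z\ge e^{-2z}$ on $[0,\frac12]$. In case (a), $|J_i|$ is binomial with mean
\[
 M(1-p_i)^N\ge Me^{-2Npi^2/k^2}\ge\max\{16(k+1)^2,\ Me^{-i^2/k}\}.
\]
By Chebyshev's inequality, it falls below half its mean with probability at most $1/(4(k+1)^2)$. Hence $\Pr(G)\ge\frac12$. In case (b), no coordinate is marked with probability $(1-p)^N\ge e^{-2Np}$, and then $G$ holds.
\end{proof}

\subsection*{Lower bounds and minimax rates}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:risk}(a) with some $p\le1/(2\tau)$. Then $2Np\le k$ and $(k+1)M\le17(k+1)^3e^k\le d$.

If $\alpha\tau\le1$, take $B=\frac12$ and $p=1/(2(\tau+1/\beta))\le\beta/2$. The assumptions hold and $a=2k\omega$. By Lemma~\ref{lem:poly}, $\Lambda^2\le e^{4\pi k\omega}$.

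If $\alpha\tau>1$, take $B=\frac12\sqrt{\alpha\tau}$ and $p=1/(2\tau)$. Then $Bp=\alpha/(4\sqrt{\alpha\tau})\le\alpha/4$, so $h_k\le\beta$. We have $\alpha\le\frac12$ and $B^2p=\alpha/8$. Hence the eigenvalue of $\E[\bX^2]$ belonging to block $i$ is
\[
 \alpha^2+2\alpha Bp_i+B^2p_i\le\tfrac\alpha2+Bp_i+\tfrac\alpha8\le h_i .
\]
On the remaining coordinates it is $\alpha^2\le\alpha$. So Assumption~\ref{ass:samp} holds. Here $a^2=4k^2\sqrt{\alpha\tau}\ge k^2$, and Lemma~\ref{lem:poly} gives $\Lambda\le(24e^2\sqrt{\alpha\tau})^k\le(180\sqrt{\alpha\tau})^k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The lower bound follows from Theorem~\ref{thm:lower}. Indeed, if $\alpha\tau\le1$, then $\omega^2\le3/2$ and so $e^{2\pi\omega}\le1+C\omega$. If $\alpha\tau>1$, use $\sqrt{\alpha\tau}\le\omega$.

For the upper bound there are three cases.
\begin{itemize}
\item If $\beta\tau<4$, then $\omega^2\le5/\kappa$. Nesterov's method satisfies $\Delta(x^k)\le2(1-\kappa^{-1/2})^k\Delta(x^0)$ \cite[Section 2.2]{nesterov}.
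\item If $\beta\tau\ge4$ and $\alpha\tau\le16$, then $\tau\ge4$ and $\omega^2\le\frac54\alpha\tau$. Theorem~\ref{thm:lin} gives a rate $\mu\ge\sqrt{\alpha\tau}/576$ with prefactor at most $10\kappa$.
\item If $\alpha\tau>16$, then Theorem~\ref{thm:super} and \eqref{eq:std} give relative error at most $\kappa(8/(2+\alpha\tau))^k$. Here $(2+\alpha\tau)/8\ge1+\alpha\tau/16\ge(1+c\omega)^2$.
\end{itemize}
The iteration count follows because $\log(1+c\omega)$ and $\log(1+C\omega)$ are both within constant factors of $\log(1+\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Let $\sigma_1=\sqrt{\alpha\tau k/\log d}$, $\sigma_2=(\alpha\tau)^{1/3}$ and $\sigma=\min\{\sigma_1,\sigma_2\}\le1$. Then $r=\omega+\sigma$.

\emph{Lower bound.} Take $B=\frac12$. First apply Lemma~\ref{lem:risk}(a) with
\[
 p=\frac12\min\Big\{\beta,\ \frac1\tau,\ \frac{\log d}{2k\tau}\Big\}.
\]
Then $2Np\le\min\{k,\frac12\log d\}$, so $(k+1)M\le17(k+1)^3\sqrt d\le d$. Also $a\le3k(\omega+\sigma_1)$. This gives $\mathcal E_d\ge\frac1{16}e^{-6\pi k(\omega+\sigma_1)}$.

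Next apply Lemma~\ref{lem:risk}(b) with $p=\min\{\beta/2,\ \sigma_2/\tau\}$. Then $2Np\le2k\sigma_2$ and $a\le2k(\omega+\sigma_2)$. This gives $\mathcal E_d\ge\frac18e^{-(4\pi+2)k(\omega+\sigma_2)}$. The larger of the two bounds is at least $\frac1{16}e^{-6\pi kr}$.

\emph{Upper bound.} Since $\omega^2\le3/2$, Corollary~\ref{cor} gives $\mathcal E_d\le C\kappa e^{-ck\omega}$. Let $\lambda=32\alpha/\sigma^2\ge\alpha$. If $\lambda>1$, then $\sigma\le6\omega$ and we are done. Otherwise it suffices to show that $\mathcal E_d\le8e^{-k\sigma/4}$.

We use the matrix Chernoff inequality \cite[Theorem 1.1]{tropp} in the following form. If $N$ independent positive semidefinite $d\times d$ matrices have mean $\bI$ and norm at most $R$, then their average lies between $\frac12\bI$ and $2\bI$ except with probability at most $2de^{-N/(8R)}$.

Let $\bH=\nabla^2F$, and let $\hat\bH$ be the average of the $N$ samples. Apply the inequality to the matrices $(\bH+\lambda\bI)^{-1/2}(\bX+\lambda\bI)(\bH+\lambda\bI)^{-1/2}$ with $R=2/\lambda$. Since
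\[
 \frac{N\lambda}{16}=\frac{2k\alpha\tau}{\sigma^2}\ge\log d+k\sigma,
\]
we obtain, except with probability at most $2e^{-k\sigma}$,
\[
 \tfrac12(\bH+\lambda\bI)\preceq\hat\bH+\lambda\bI\preceq2(\bH+\lambda\bI).
\]
On this event, the ratio of the extreme eigenvalues of $(\hat\bH+\lambda\bI)^{-1}\bH$ is at most $K:=8\lambda/\alpha=256/\sigma^2$.

With $k$ gradients we can run $k-1$ steps of conjugate gradients preconditioned by $\hat\bH+\lambda\bI$. This method never increases $F$. On the event above, the classical Chebyshev bound shows that its relative error is at most $4e^{-4(k-1)/\sqrt K}\le6e^{-k\sigma/4}$. The expected relative error is therefore at most $6e^{-k\sigma/4}+2e^{-k\sigma}\le8e^{-k\sigma/4}$.
\end{proof}

\end{document}
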